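\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vr}{\varrho}
\newcommand{\opt}{\mathrm{opt}_n}

\title{\LARGE\bf The Sharp Constant for Partial Recovery\\ in the Graph Alignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study partial recovery of the hidden correspondence between two correlated Erd\H{o}s-R\'enyi graphs with parameters $(n,q,s)$ when $nqs=\lambda>1$. Earlier work locates the critical value of $q$ up to a factor $n^{o(1)}$. For all but countably many $\lambda$, we locate it up to a factor $1+o(1)$. The transition occurs at $(s/q)^{\vr}=\kappa n$, where $\vr$ is the limiting density of the densest subgraph of $G(n,\lambda/n)$, and $\kappa$ is an explicit function of $\lambda$ and of the density, size and edge boundary of that subgraph. At this point the best achievable overlap jumps from $0$ to the relative size of the densest subgraph. For the remaining $\lambda$, we show that the transition is also sharp and discontinuous, and we locate it up to a constant factor.
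\end{abstract}

\section{Introduction}

Graph alignment asks for the correspondence between the nodes of two networks that describe the same objects under different labels. It is used to identify the users of an anonymized social network from a public one \cite{NS}, and to pair up proteins that play the same role in two species \cite{SXB}. When the networks share only a few edges per node, some nodes cannot be identified. The natural goal is then \emph{partial recovery}, that is, matching a positive fraction of the nodes correctly.

We work with correlated Erd\H{o}s-R\'enyi graphs on $n$ nodes. Each has edge density $q$, and an edge of one graph appears in the other with probability $s$. Hall and Massouli\'e \cite{HM} proved that partial recovery is possible when $q/s$ is polynomially small and $nqs$ exceeds a large enough constant. Ding and Du \cite{DD} later found the optimal trade-off between this constant and the exponent of $q/s$. For $nqs=\lambda>1$, their theorem compares $(s/q)^{\vr(\lambda)}$ with $n$, where $\vr(\lambda)$ is the limiting maximum subgraph density of $G(n,\lambda/n)$. It gives recovery when the ratio of the two is at least $n^{\epsilon}$, and rules it out when the ratio is at most $n^{-\epsilon}$.

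This paper treats the range in between. We show that the transition takes place while this ratio changes by a factor $1+o(1)$. When $\vr(\lambda)$ is irrational, which excludes only countably many $\lambda$, we give a formula for the critical ratio and for the jump of the optimal overlap.

The proofs compute the likelihood ratio up to a factor $e^{o(n)}$. For impossibility, we bound the posterior weight of the permutations that are correlated with the true one. For possibility, we show that two independent graphs have no common subgraph resembling the densest subgraph of $G(n,\lambda/n)$. The two bounds match because of three facts about that subgraph, which we prove. Its density is within $o(1/\log n)$ of its limit. In the irrational case, every nearly densest subgraph of linear size almost coincides with it. In the same case, its entropy has a closed form.

Section \ref{sec:model} contains the model, the earlier work and the results. Impossibility is proved in Section \ref{sec:imp} and possibility in Section \ref{sec:pos}. The facts that concern a single random graph are proved in the appendices.

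\section{Mathematical description of the problem}\label{sec:model}

\subsection{The graph alignment problem}

We identify a graph on $[n]=\{1,\dots,n\}$ with its edge set, and let permutations act on pairs of nodes in the natural way. Let $(A,B')$ be a random pair of graphs and $\pi^*$ an independent uniform permutation. We observe $A$ and $B=\pi^*B'$. An \emph{estimator} is a permutation $\hat\pi$ computed from $(A,B)$, possibly with extra randomness and with no limit on running time. Its \emph{overlap} is
\[
\beta(\hat\pi,\pi^*)=\tfrac1n\,|\{i:\hat\pi(i)=\pi^*(i)\}|.
\]
Partial recovery means that $\beta(\hat\pi,\pi^*)\ge\alpha$ with high probability (whp) for some fixed $\alpha>0$.

\subsection{The correlated Erd\H{o}s-R\'enyi model}

In this model \cite{PG}, with $0<q<s\le1$, the pairs of nodes behave independently. Each lies in $A$ with probability $q$, in $B'$ with probability $q$, and in both with probability $qs$. In particular $A\cap B'\sim G(n,qs)$.

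Exact recovery requires $nqs$ to be at least about $\log n$ \cite{CK}, and almost exact recovery requires $nqs\to\infty$ \cite{CKMP}. The main theorem of \cite{HM} reaches bounded $nqs$: under polynomial sparsity conditions, it gives overlap $\alpha$ once $nqs$ exceeds a constant depending on $\alpha$ and on the exponents. Wu, Xu and Yu \cite{WXY} found the threshold in the dense regime and, up to a constant factor in $nqs$, in the sparse regime. Ganassali, Massouli\'e and Lelarge \cite{GML} proved impossibility for bounded average degree and $nqs\le1$.

The two results closest to ours assume $q/s=n^{-\zeta+o(1)}$ with $0<\zeta\le1$. Ding and Du \cite{DD} showed that the threshold for $nqs$ is $\vr^{-1}(1/\zeta)$, up to an arbitrarily small additive constant. Du \cite{Du} placed the optimal overlap between the limiting fractions of nodes of $A\cap B'$ whose balanced load (defined below) is greater than $1/\zeta$ and at least $1/\zeta$, respectively. Vassaux \cite{V} extended this approach to inhomogeneous graphs. In the critical case $\vr(\lambda)=1/\zeta$, Du's two bounds are $0$ and the number $x>0$ in \eqref{eq:xy}. These results therefore do not decide whether partial recovery is possible there. This is the case that we treat.

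\subsection{Notation and a reminder on balanced loads}\label{sec:loads}

We write $(n)_k=n!/(n-k)!$. The symbol $o_\eta(1)$ denotes a quantity that tends to $0$ when first the number of nodes tends to infinity and then $\eta\to0$. For a graph $G$, let $e(G)$ be its number of edges, $G[U]$ the subgraph induced on $U$, $e_G(U)=e(G[U])$, and $\vr(G)=\max_{U\neq\emptyset}e_G(U)/|U|$.

An \emph{allocation} splits each edge $\{i,j\}$ into nonnegative shares with $\theta(i,j)+\theta(j,i)=1$. The \emph{load} of $i$ is $\ell(i)=\sum_{j\sim i}\theta(i,j)$. The allocation is \emph{balanced} if $\theta(i,j)=0$ whenever $\ell(i)>\ell(j)$. Every finite graph has balanced allocations, and they all give the same loads \cite{Haj}.

We use the following results of Anantharam and Salez \cite[Theorems 1 and 3]{AS}. Consider the Galton-Watson tree with Poisson$(\lambda)$ offspring and root $o$. It carries an almost surely balanced allocation, given by a measurable and isomorphism-invariant rule. If $np\to\lambda$, the empirical distribution of the balanced loads of $G(n,p)$ converges weakly, in probability, to the law of $\ell(o)$. Moreover $\vr(G(n,p))$ converges in probability to $\vr=\vr(\lambda):=\operatorname{ess\,sup}\ell(o)$.

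The function $\vr(\cdot)$ is continuous and strictly increasing on $[1,\infty)$, with $\vr(1)=1$ \cite[Proposition 1.2]{DD}. Hence $\vr(\lambda)$ is irrational for all but countably many $\lambda>1$. On the tree, we set
\begin{equation}\label{eq:xy}
x=\p(\ell(o)=\vr),\qquad y=\E\big[\mathbf 1_{\ell(o)=\vr}\,|\{j\sim o:\ell(j)<\vr\}|\big].
\end{equation}
We will see that $0<x<1$. The constant in our results is
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\lambda)=(1-x)^{-2(1-x)/x}\,\exp\Big(\lambda-1-\vr-\frac yx\Big).
\end{equation}

\subsection{Main results}

Throughout, $nqs\to\lambda\in(1,\infty)$. We fix a deterministic sequence $r=r_n$ such that $\vr(G(n,qs))=r+o(1/\log n)$ whp, and we measure the signal by
\[
a=\frac1n\Big(\frac sq\Big)^{r}.
\]
The next proposition, proved in Appendix \ref{app:local}, shows that such a sequence exists and identifies it.

\begin{proposition}\label{prop:rate}
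One can always take $r$ to be a median of $\vr(G(n,qs))$. If $nqs=\lambda$ for all $n$, one can take $r=\vr(\lambda)$.
\end{proposition}

\subsubsection{Impossibility result}

\begin{theorem}\label{th:imp}
There is $a_0=a_0(\lambda)>0$ such that, if $a\le a_0$ for large $n$, then $\beta(\hat\pi,\pi^*)\to0$ in probability for every estimator $\hat\pi$. If $\vr(\lambda)$ is irrational, this holds for every $a_0<\kappa(\lambda)$.
\end{theorem}

\subsubsection{Possibility result}

\begin{theorem}\label{th:pos}
There are $a_1<\infty$ and $\alpha>0$, depending only on $\lambda$, such that, if $a\ge a_1$ for large $n$, then some estimator satisfies $\beta(\hat\pi,\pi^*)\ge\alpha$ whp. If $\vr(\lambda)$ is irrational, this holds for every $a_1>\kappa(\lambda)$ and every $\alpha<x$.

For every $\lambda>1$, if $a=O(1)$, then every estimator satisfies $\beta(\hat\pi,\pi^*)\le x+o(1)$ whp.
\end{theorem}

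For $nqs=\lambda$, the last assertion is already contained in \cite{Du}. We include it because it shows that the value $x$ is optimal. The next theorem shows that the transition is sharp and discontinuous with no assumption on $\vr(\lambda)$.

\begin{theorem}\label{th:sharp}
There are $\alpha=\alpha(\lambda)>0$ and numbers $\kappa_n=\Theta(1)$, depending only on $\lambda$, $n$, $qs$ and $r$, such that the following holds for every fixed $\epsilon\in(0,1)$. If $a\le(1-\epsilon)\kappa_n$, every estimator has overlap $o(1)$ whp. If $a\ge(1+\epsilon)\kappa_n$, some estimator has overlap at least $\alpha$ whp.
\end{theorem}

Solving $a=\kappa$ for $q$ gives the following form of Theorems \ref{th:imp} and \ref{th:pos}.

\begin{corollary}\label{cor:q}
Let $nqs=\lambda>1$ with $\vr=\vr(\lambda)$ irrational, fix $\epsilon\in(0,1)$, and let
\[
q_c=\sqrt{\lambda}\;\kappa^{-1/(2\vr)}\;n^{-(1+1/\vr)/2}.
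\]
If $q\ge(1+\epsilon)q_c$, every estimator has overlap $o(1)$ whp. If $q\le(1-\epsilon)q_c$, some estimator has overlap at least $x-o(1)$ whp, and this is optimal as long as $q=\Theta(q_c)$.
\end{corollary}

\subsection{Discussion and future directions}

\paragraph{Comparison with earlier bounds.} The theorems of \cite{DD,Du} determine the critical value of $\log q$ with error $o(\log n)$. Corollary \ref{cor:q} determines it with error $o(1)$. It also shows that both of Du's bounds are attained in the critical case, one on each side of $q_c$.

\paragraph{Meaning of the constant.} In two independent graphs of density $q$, count the common subgraphs with about $xn$ nodes and density about $\vr$ that have no markedly denser part. The proof shows that the expected count is $(\kappa/a)^{xn}e^{o(n)}$. Recovery becomes possible when this first moment starts to decay.

\paragraph{Future research directions.} For rational $\vr(\lambda)$, we do not prove that $\kappa_n$ converges. In that case small groups of nodes may be added or removed without changing the density of a subgraph, and we expect them to alter the constant. The behavior at $a=(1+o(1))\kappa$ is also left open. Our estimator, like that of \cite{HM}, is not computationally efficient.

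\section{Impossibility result}\label{sec:imp}

Section \ref{sec:prelim} reduces the problem to the study of a posterior sample and states the facts we need about dense subgraphs. Section \ref{sec:impproof} proves Theorem \ref{th:imp}.

\subsection{Preliminaries: posterior sampling and dense subgraphs}\label{sec:prelim}

We first note that, at fixed $n$ and $qs$, decreasing $a$ can only make the problem harder.

\begin{lemma}\label{lem:mono}
Let $q\le q'<s'$ and $q's'=qs$. A sample of the model $(n,q,s)$ can be turned, without knowing $\pi^*$, into a sample of the model $(n,q',s')$ with the same $\pi^*$.
\end{lemma}

\begin{proof}
Let $t=\sqrt{(qs-q'^2)/(qs-q^2)}\le1$. Independently replace each edge indicator $X$ of $A$ and of $B$ by a Bernoulli variable of mean $q'+t(X-q)$. This mean is nonnegative. It is at most $1$ because $z\mapsto(qs-z^2)/(1-z)^2$ decreases on $[qs,1)$. The new indicators have mean $q'$, and corresponding ones have covariance $qs-q'^2$.
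\end{proof}

It therefore suffices to prove the three theorems when $a=\Theta(1)$, \emph{which we assume from now on}. Then $q$, $s$ and $q/s$ are all $n^{-\Omega(1)}$. Put
\[
p=\frac{qs-q^2}{1-2q+qs},\qquad q_0=\frac{q(1-s)}{1-q},\qquad w=\frac{p}{q_0^2}=(1+o(1))(an)^{1/r}.
\]
We have $np\to\lambda$, $(1-p)(1-q_0)=1-q$ and $(1-p)(1-q_0)^2=1-2q+qs$. So we may write $A=H\cup A_0$ and $B'=H\cup B_0$, where $H\sim G(n,p)$ and $A_0,B_0\sim G(n,q_0)$ are independent.

Let $\Q$ be the law of two independent $G(n,q_0)$ graphs. The likelihood ratio of $(A,B)$ with respect to $\Q$ is
\[
L=\sum_{(H',\pi')}\frac{\p(H=H')}{n!}\;q_0^{-2e(H')}\,\mathbf 1\{H'\subseteq A,\ \pi'H'\subseteq B\}.
\]
For a set $\mathcal S$ of pairs $(H',\pi')$, which may depend on $(H,\pi^*)$, let $Z(\mathcal S)$ be the corresponding part of this sum. A \emph{posterior sample} is a fresh draw $(H',\pi')$ from the law of $(H,\pi^*)$ given $(A,B)$. It falls in $\mathcal S$ with conditional probability $Z(\mathcal S)/L$. Since $\p(L<1/n)\le1/n$, Markov's inequality gives
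\begin{equation}\label{eq:plant}
\E[Z(\mathcal S)\mid H,\pi^*]\le e^{-\Omega(n)}\text{ whp}\quad\Longrightarrow\quad (H',\pi')\notin\mathcal S\text{ whp}.
\end{equation}
This is a standard change of measure for planted models; see for example \cite{AC,MNSSZ}. We write $\sigma=\pi^{*-1}\circ\pi'$ and let $F$ be the set of fixed points of $\sigma$, so that $\beta(\pi',\pi^*)=|F|/n$. The next lemma, also standard, shows that the posterior sample controls all estimators.

\begin{lemma}\label{lem:replica}
Let $S\subseteq[n]$ be a function of $H$. For every estimator $\hat\pi$,
\[
\E\,|\{i\notin S:\hat\pi(i)=\pi^*(i)\}|\le\big(n\,\E|F\setminus S|\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $g_i=\p(i\notin S,\ \pi^*(i)=\hat\pi(i)\mid A,B,\hat\pi)$. Under this conditioning, $(H,\pi^*)$ and $(H',\pi')$ are independent with the same law. Hence $\E g_i^2\le\p(i\in F\setminus S)$. Apply the Cauchy-Schwarz inequality.
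\end{proof}

We turn to the graph $H$. There are $C,\delta>0$, depending only on $\lambda$, such that the following hold whp. When they do, we call $H$ \emph{typical}.
\begin{enumerate}[(H1)]
\item $H$ has at most $\lambda n$ edges, $e^{-\lambda}n+o(n)$ isolated nodes, and maximum degree at most $\log n$. Every set $S$ satisfies $\sum_{i\in S}\deg(i)^2\le C\sqrt{n|S|}$.
\item Every set $S$ with $|S|\le\delta n$ has $e_H(S)\le\frac{1+\vr}2|S|$. There are at most $\log n$ cycles of length at most $5\vr/(\vr-1)$.
\item $\vr(H)=r+o(1/\log n)$.
\end{enumerate}
The first two are classical. The last bound in (H1) follows from $\sum_i\deg(i)^4=O(n)$. The first claim in (H2) follows from a union bound in which the sets of size $j$ contribute at most $(O(1)(j/n)^{(\vr-1)/2})^j$. For (H3), note that $A\cap B'$ contains $H$ and has on average $O(n^2q^2)=n^{1-\Omega(1)}$ further edges, and that its densest subgraphs have linear size whp.

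\begin{definition}
Let $G$ have $k$ nodes. The \emph{deficit} of a set $U$ is $d(U)=\vr|U|-e_G(U)$. The set $U$ is \emph{$\eta$-tight} if $d(U)\le\eta k$. The graph $G$ is \emph{$\eta$-light} if $d(U)\ge-\eta k$ for all $U$. It is an \emph{$\eta$-block} if it is $\eta$-light and its whole node set is $\eta$-tight.
\end{definition}

The deficit is submodular, and a typical $H$ is $o(1)$-light. A \emph{boundary edge} of $U$ is an edge with exactly one end in $U$. The next three statements are proved in Appendices \ref{app:local}, \ref{app:irr} and \ref{app:rigid} respectively.

\begin{proposition}\label{prop:core}
We have $0<x<1$. There is a set $U_*=U_*(H)$ that whp is $o(1)$-tight and has $xn+o(n)$ nodes and $yn+o(n)$ boundary edges. For each $\epsilon>0$ there is $\eta>0$ such that whp every $\eta$-tight set $U$ of $H$ has $|U\setminus U_*|\le\epsilon n$.
\end{proposition}

\begin{proposition}\label{prop:irr}
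Let $\vr$ be irrational and put $\Gamma=(\lambda-\vr)x-y-(1-x)\log(1-x)$.
\begin{enumerate}[(a)]
\item For each $\epsilon>0$ there is $\eta>0$ such that whp every $\eta$-tight set $U$ of $H$ has $|U|\le\epsilon n$ or $|U\triangle U_*|\le\epsilon n$.
\item Uniformly in $|k-xn|\le\eta n$,
\[
\binom nk\sum_{K\text{ an $\eta$-block on }[k]}p^{e(K)}=e^{(\Gamma+o_\eta(1))n}.
\]
\item Fix a set $U$ whose size $k$ is as in (b). Let $\mathcal R_\eta(U)$ be the set of graphs $G$ on $[n]$ such that $e_G(U\cup S)-e_G(U)\le\vr|S|+\eta n$ for all $S\subseteq[n]\setminus U$. Then
\[
\p(H\in\mathcal R_\eta(U))\le e^{(\lambda x^2/2-\Gamma+o_\eta(1))n}.
\]
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:rigid}
Fix $\xi>0$. Whp the following holds for every $W\subseteq[n]$, every injection $\phi:W\to[n]$, and every $K\subseteq H[W]$ with $\phi K\subseteq H$. If $e(K)\ge\vr|W|-\xi n$, then $\phi$ moves at most $3\xi n/(\vr-1)$ nodes.
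\end{lemma}

The constants $\kappa$ and $\Gamma$ are related by
\begin{equation}\label{eq:kG}
x\log\kappa=\Gamma-x-(1-x)\log(1-x).
\end{equation}
The last two terms will come from Stirling's formula, in the form
\begin{equation}\label{eq:stirling}
\log\frac{n^k}{(n)_k}=n\big[u+(1-u)\log(1-u)\big]+O(\log n),\qquad u=k/n.
\end{equation}

\subsection{Proof of Theorem \ref{th:imp}}\label{sec:impproof}

Given $(H,\pi^*)$, the term of $L$ indexed by $(H',\pi')$ has expectation
\begin{equation}\label{eq:term}
\frac{\p(H=H')}{n!}\prod_{e\in H'}q_0^{-\mathbf 1_{e\in H}-\mathbf 1_{\sigma e\in H}},
\end{equation}
where $\p(H=H')$ still denotes the prior probability. Let $J_\sigma=\{e\in H:\sigma e\in H\}$. The sum of \eqref{eq:term} over $H'$ factorizes over the pairs of nodes, and is at most $(1+w)^{|J_\sigma|}(1+p/q_0)^{2e(H)}/n!$. Since $p/q_0\to0$, for typical $H$ and any condition $\mathcal S$ on $\sigma$ we get
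\begin{equation}\label{eq:mu}
\E[Z(\mathcal S)\mid H,\pi^*]\le e^{o(n)}\mu(\mathcal S),\qquad\text{where }\mu(\mathcal S)=\frac1{n!}\sum_{\sigma\in\mathcal S}(1+w)^{|J_\sigma|}.
\end{equation}
We first determine which permutations carry the weight $\mu$. We then improve \eqref{eq:mu} by a factor $e^{-\Gamma n}$, by restricting $H'$.

\begin{definition}
A permutation $\sigma$ is \emph{$\eta$-anchored} if its fixed set $F$ is $\eta$-tight in $H$ and $|F|\ge\delta n/2$.
\end{definition}

\begin{proposition}\label{prop:mu}
There is $C'=C'(\lambda)$ such that, for every fixed $\eta>0$, the following hold whp.
\begin{enumerate}[(i)]
\item $\mu(\sigma\text{ is not $\eta$-anchored})\le e^{o(n)}$.
\item $\mu(\sigma\text{ is not $\eta$-anchored and }|F|\ge\eta n)\le e^{-\Omega(n\log n)}$.
\item If $a\le1$, then $\mu(|F|\ge\eta n)\le e^{C'n}a^{\delta n/2}$.
\item If $\vr$ is irrational, then $\mu(|F|\ge\eta n)\le(a/\kappa)^{xn}e^{\Gamma n+o(n)}$.
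\end{enumerate}
\end{proposition}

\begin{proof}
Let $H$ be typical. Expand $(1+w)^{|J_\sigma|}=\sum_{K\subseteq J_\sigma}w^{e(K)}$, so that $\mu$ becomes a sum of terms indexed by $(K,\sigma)$. Let $V$ be the set of nodes covered by $K$, and let $v,m,c$ be the numbers of nodes, edges and components of the graph $(V,K)$. The restriction $\phi=\sigma|_V$ embeds $K$ in $H$. The terms with a given $(K,\phi)$ sum to $w^m/(n)_v$.

\emph{Counting.} By (H1) and $\binom nv\le e^{2\sqrt{vn}}$, there are $e^{O(\sqrt{vn})}$ choices of $K$ with $v$ nodes. Given $K$, we claim that
\begin{equation}\label{eq:emb}
|\{\phi:\phi\text{ moves at most $j$ nodes}\}|\le n^ce^{O(\sqrt{jn})}.
\end{equation}
Fix a rooted spanning tree in each component. Record the set of moved nodes and the images of the roots. For each moved node $i$ that is not a root, record the rank of $\phi(i)$ among the $H$-neighbors of the image of the parent of $i$. These data determine $\phi$. The ranks sum to at most the sum of the squared degrees of $j$ nodes, hence to at most $C\sqrt{jn}$. There are at most $2^{C\sqrt{jn}}$ such sequences of positive integers, which proves \eqref{eq:emb}.

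Put $E=m/r-v+c$. Then
\begin{equation}\label{eq:weight}
n^c\,\frac{w^m}{(n)_v}=e^{o(n)}\,a^{m/r}\,\frac{n^v}{(n)_v}\,n^{E}.
\end{equation}
Since $n^v/(n)_v\le e^v$, the terms with given $(v,m,c)$ sum to at most
\begin{equation}\label{eq:class}
e^{O(\sqrt{vn})+o(n)}\,a^{m/r}\,n^E,
\end{equation}
where the constant in $O(\cdot)$ depends only on $\lambda$. There are only $O(n^3)$ triples $(v,m,c)$.

\emph{The exponent.} Let $\gamma=(\vr-1)/(5\vr)$, and let $W$ be the union of the components of $K$ with more than $\delta n$ nodes. Consider another component, with $j\ge2$ nodes, and recall that $r\to\vr$. If it is a tree, it contributes $-(j-1)(1-1/r)\le-\gamma j$ to $E$. Otherwise (H2) shows that it contributes at most $1-2\gamma j$. This is at most $-\gamma j$ unless $j<1/\gamma$, and at most $\log n$ components with a cycle are that small. Hence
\begin{equation}\label{eq:E}
E\le\Big(\frac{e_K(W)}r-|W|\Big)-\gamma\,|V\setminus W|+O(\log n).
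\end{equation}
By (H3), the bracket is at most $o(n/\log n)$. In particular $n^E\le e^{o(n)}$ for every term.

\emph{Negligible terms.} Fix $\xi>0$, small in terms of $\eta$ and $\lambda$. By \eqref{eq:class} and \eqref{eq:E}, the terms with $|V\setminus W|>\xi n$ or $e_K(W)<\vr|W|-\xi n$ sum to $e^{-\Omega(n\log n)}$. So do the terms with $|F\setminus V|>\xi n$, because a uniform extension of $\phi$ has $j$ or more fixed points outside $V$ with probability at most $1/j!$. We discard all these terms. Two kinds remain.

\emph{Terms with $W=\emptyset$.} These have $v\le\xi n$ and $|F|\le2\xi n<\eta n$. By \eqref{eq:class}, they sum to at most $e^{O(\sqrt\xi)n+o(n)}$.

\emph{Terms with $|W|>\delta n$.} Here $W$ is $\xi$-tight, and Lemma \ref{lem:rigid} shows that $\phi$ moves $O(\xi n)$ nodes. Thus $|F\triangle W|=O(\xi n)$, and $F$ is $O(\sqrt\xi)$-tight by (H1). So $\sigma$ is $\eta$-anchored. This proves (ii), and letting $\xi\to0$ proves (i). These terms also have $m/r\ge\delta n/2$, so \eqref{eq:class} gives (iii).

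Finally, let $\vr$ be irrational. For the terms of the second kind, Proposition \ref{prop:irr}(a) gives $|V\triangle U_*|\le o_\xi(1)n$. There are thus $e^{o_\xi(1)n}$ choices of $V$. Since $m\ge\vr v-O(\xi n)$ and $H$ is $o(1)$-light, $K$ omits only $O(\xi n)$ edges of $H[V]$. There are thus $e^{o_\xi(1)n}$ choices of $K$, and by \eqref{eq:emb} there are $n^ce^{o_\xi(1)n}$ choices of $\phi$. Both $v$ and $m/r$ equal $(x+o_\xi(1))n$. By \eqref{eq:weight} and \eqref{eq:stirling}, these terms sum to at most
\[
\exp\big(n[x\log a+x+(1-x)\log(1-x)+o_\xi(1)]\big).
\]
Letting $\xi\to0$ and using \eqref{eq:kG} proves (iv).
\end{proof}

By \eqref{eq:plant}, \eqref{eq:mu} and (ii), the posterior sample satisfies, for every fixed $\eta>0$,
\begin{equation}\label{eq:dich}
\text{whp, either $|F|<\eta n$ or $\sigma$ is $\eta$-anchored.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:imp}]
By Lemma \ref{lem:mono}, we may take $a=a_0$. By Lemma \ref{lem:replica} with $S=\emptyset$, it is enough to show that $|F|<\eta n$ whp for every small $\eta>0$. If $a_0<e^{-2C'/\delta}$, this follows from \eqref{eq:plant}, \eqref{eq:mu} and Proposition \ref{prop:mu}(iii).

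Now let $\vr$ be irrational and $a_0<\kappa$. Following an idea of \cite{DD}, we truncate on the subgraph densities of the competing graph $H'$. Let
\[
\mathcal S=\{(H',\pi'):\ |F|\ge\eta n,\ \sigma\text{ is $\eta$-anchored, and $H'$ is $\eta$-light}\}.
\]
The posterior sample $H'$ has the law of $H$, so it is $\eta$-light whp. By \eqref{eq:dich}, it remains to show that the sample avoids $\mathcal S$ whp.

Fix an $\eta$-anchored $\sigma$. By Proposition \ref{prop:irr}(a), we may assume $|F|=(x+o_\eta(1))n$. Normalizing the weights \eqref{eq:term} gives a law $\p_\sigma$ for $H'$ with independent edges. Under it, every edge is present with probability at least $p$, and every edge of $H[F]\subseteq J_\sigma$ is absent with probability at most $1/w$. So, outside an event of probability at most $2^{\lambda n}w^{-\eta n}=e^{-\Omega(n\log n)}$, the graph $H'$ contains at least $\vr|F|-2\eta n$ edges of $H[F]$. If $H'$ is also $\eta$-light, two things follow:
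\begin{itemize}
\item $H'$ has at most $3\eta n$ edges inside $F$ that are not in $H$;
\item $H'\in\mathcal R_{3\eta}(F)$.
\end{itemize}
These events depend on disjoint sets of pairs, so they are independent. They are decreasing, so their probabilities are at most those under $G(n,p)$. The first is a lower tail event for a binomial variable of mean $(\lambda x^2/2+o_\eta(1))n$, and has probability at most $e^{-(\lambda x^2/2-o_\eta(1))n}$. The second is bounded by Proposition \ref{prop:irr}(c). Therefore
\[
\p_\sigma(H'\text{ is $\eta$-light})\le e^{-(\Gamma-o_\eta(1))n}.
\]
Summing over $\sigma$ and using Proposition \ref{prop:mu}(iv), we get whp
\[
\E[Z(\mathcal S)\mid H,\pi^*]\le(a_0/\kappa)^{xn}e^{o_\eta(1)n}.
\]
This is $e^{-\Omega(n)}$ for small $\eta$, and \eqref{eq:plant} concludes the proof.
\end{proof}

\section{Possibility result}\label{sec:pos}

Our estimator is the posterior sample $\pi'$. Section \ref{sec:test} shows that it succeeds whenever some test tells $\p$ from $\Q$ with an exponentially small probability of false alarm. Sections \ref{sec:posproof} and \ref{sec:sharp} each construct such a test.

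\subsection{Preliminaries: from tests to alignments}\label{sec:test}

\begin{lemma}\label{lem:test}
Let $\mathcal T$ be an event determined by $(A,B)$ and independent extra randomness. Suppose that $\liminf\p(\mathcal T)>0$ and $\Q(\mathcal T)\le e^{-\Omega(n)}$. Then, for every fixed $\eta>0$, the permutation $\sigma$ given by the posterior sample is $\eta$-anchored whp.
\end{lemma}

\begin{proof}
For a small constant $c>0$, we have $\p(\mathcal T,\ L\le e^{cn})\le e^{cn}\Q(\mathcal T)\to0$. So $\log L>cn$ with probability bounded away from $0$.

Summing over $H'$ in the definition of $L$ gives
\[
L=\frac{(1-p)^{\binom n2}}{n!}\sum_{\sigma}\Big(1+\frac w{1-p}\Big)^{|\sigma A\cap B'|}.
\]
Resampling the status of one pair of nodes in $(A,B')$ changes $\log L$ by $O(\log n)$, and changes it at all with probability $O(q)$. By the Efron-Stein inequality, $\operatorname{Var}(\log L)=O(n^2q\log^2n)=o(n^2)$. Hence $L\ge e^{cn/2}$ whp.

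On the other hand, \eqref{eq:mu}, Proposition \ref{prop:mu}(i) and Markov's inequality show that whp the permutations that are not $\eta$-anchored contribute at most $e^{o(n)}$ to $L$.
\end{proof}

\subsection{Proof of Theorem \ref{th:pos}}\label{sec:posproof}

\begin{proof}
By Lemma \ref{lem:mono}, we may take $a=a_1$ for the first two assertions. Fix $\eta\in(0,1)$. Let $\mathcal T$ be the event that there are a set $U\subseteq[n]$ of size $k\ge\delta n$, an $\eta$-block $K$ on $U$, and an injection $\phi:U\to[n]$ such that
\[
e(K)\ge rk-\eta n/\log n,\qquad K\subseteq A,\qquad\phi K\subseteq B.
\]
By (H2) and (H3), a densest subgraph of $H$, together with the restriction of $\pi^*$, meets these conditions whp. So $\p(\mathcal T)\to1$.

Under $\Q$, a given pair $(K,\phi)$ is present with probability
\[
q_0^{2e(K)}=p^{e(K)}w^{-e(K)}\le p^{e(K)}(an)^{-k}e^{\eta n+o(n)}.
\]
A union bound gives
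\begin{equation}\label{eq:first}
\Q(\mathcal T)\le e^{\eta n+o(n)}\sum_{k\ge\delta n}a^{-k}\,\frac{(n)_k}{n^k}\binom nk\sum_{K\text{ an $\eta$-block on }[k]}p^{e(K)}.
\end{equation}
The inner sum is at most $(1+p)^{\binom n2}\le e^{\lambda n}$. So $\Q(\mathcal T)\le e^{-n}$ if $a_1$ is large enough in terms of $\lambda$. Lemma \ref{lem:test} then gives the first assertion, with $\alpha=\delta/2$.

Let $\vr$ be irrational and $a_1>\kappa$. By Proposition \ref{prop:irr}(a), whp every densest subgraph of $H$ has $xn+o(n)$ nodes. We may therefore add the condition $|k-xn|\le\eta n$ to $\mathcal T$. Using Proposition \ref{prop:irr}(b), \eqref{eq:stirling} and \eqref{eq:kG} in \eqref{eq:first}, we obtain
\[
\Q(\mathcal T)\le(\kappa/a_1)^{xn}e^{o_\eta(1)n},
\]
which is $e^{-\Omega(n)}$ for small $\eta$. By Lemma \ref{lem:test}, $\sigma$ is whp $\eta'$-anchored for every fixed $\eta'>0$. Proposition \ref{prop:irr}(a) then gives $|F|=xn+o(n)$ whp. This is the second assertion.

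For the last assertion, Lemma \ref{lem:mono} again lets us take $a$ constant. By \eqref{eq:dich} and Proposition \ref{prop:core}, $\E|F\setminus U_*|=o(n)$. Lemma \ref{lem:replica} shows that whp any estimator is correct on only $o(n)$ nodes outside $U_*$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}\label{sec:sharp}

For given $n$, $qs$ and $r$, let $\opt(a)$ be the largest expected overlap of an estimator. It is nondecreasing in $a$ by Lemma \ref{lem:mono}. The key step is that a slight increase of $a$ turns any non-vanishing expected overlap into success whp.

\begin{lemma}\label{lem:boost}
Fix $\epsilon>0$. Let $a'=\Theta(1)$, and suppose that $\opt(a')$ is bounded away from $0$ along a subsequence. Then, along this subsequence, the posterior sample in the model with $a=(1+\epsilon)a'$ has overlap at least $\delta/2$ whp.
\end{lemma}

\begin{proof}
Let $q$ and $q'$ correspond to $a$ and $a'$, so that $q/q'\to(1+\epsilon)^{-1/(2\vr)}<1$. Apply the transformation of Lemma \ref{lem:mono} to $(A,B)$ to get $(\tilde A,\tilde B)$. Draw $\tilde\pi$ from the posterior of the model $a'$ given $(\tilde A,\tilde B)$, and let $I=\tilde A\cap\tilde\pi^{-1}\tilde B$. The test will check whether unusually many edges of $I$ were already in $A$.

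Under $\p$, the graph $I$ has the same law as $I^*=\tilde A\cap\pi^{*-1}\tilde B\sim G(n,qs)$. So $|I|\le\lambda n$ whp. Apply Lemma \ref{lem:replica} and \eqref{eq:dich} to the model $a'$, with $\eta$ small. They show that, with probability bounded away from $0$, the permutations $\tilde\pi$ and $\pi^*$ agree on a set spanning at least $\delta n/2$ edges of $I^*$. These edges lie in $I$. Since $\E|I^*\setminus H|=O(n^2q'^2)=o(n)$, we get $|I\cap H|\ge\delta n/3$ with probability bounded away from $0$.

Let $\tau$ be the probability that a Bernoulli$(q_0)$ indicator equals $1$, given that the transformation outputs $1$. With $t$ as in Lemma \ref{lem:mono},
\[
\tau\le\frac{q_0}{q'+t(q_0-q)}=(1+o(1))\frac q{q'},
\]
so $\tau$ is bounded away from $1$. Under $\Q$, given $(\tilde A,\tilde B,\tilde\pi)$, the edges of $I$ lie in $A$ independently with probability $\tau$. Under $\p$, given also $(H,\pi^*)$, the same holds for the edges of $I\setminus H$, while $I\cap H\subseteq A$. By Hoeffding's inequality, the event
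\[
\mathcal T=\big\{|I|\le\lambda n\ \text{ and }\ |I\cap A|\ge\tau|I|+(1-\tau)\delta n/4\big\}
\]
satisfies the assumptions of Lemma \ref{lem:test}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Let $\alpha=\delta/2$ and $\kappa_n=\inf\{a:\opt(a)\ge\delta/4\}$. By Theorem \ref{th:imp} and the first part of Section \ref{sec:posproof}, $\kappa_n=\Theta(1)$. Lemma \ref{lem:boost} with $a'=(1+\epsilon/2)\kappa_n$ gives overlap at least $\alpha$ whp at $a=(1+\epsilon)\kappa_n$.

Suppose that $\opt((1-\epsilon)\kappa_n)$ does not tend to $0$. Then the same lemma gives $\opt((1-\epsilon/2)\kappa_n)\ge\delta/2-o(1)$ along a subsequence, which contradicts the definition of $\kappa_n$. Lemma \ref{lem:mono} extends both conclusions to the stated ranges of $a$.
\end{proof}

\appendix

\section{Proofs of Propositions \ref{prop:core} and \ref{prop:rate}}\label{app:local}

For every allocation on a finite graph and every set $U$,
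\begin{equation}\label{eq:dual}
d(U)=\sum_{i\in U}(\vr-\ell(i))+\sum_{i\in U,\,j\notin U}\theta(i,j).
\end{equation}
Hence $d(U)\ge-\sum_i(\ell(i)-\vr)_+$, with equality if the allocation is balanced and $U=\{\ell>\vr\}$. Consequently, for a balanced allocation of an $\eta$-light graph on $k$ nodes, every $\eta$-tight set $U$ satisfies
\begin{equation}\label{eq:slack}
\sum_{i\in U}|\ell(i)-\vr|+\sum_{i\in U,\,j\notin U}\theta(i,j)\le3\eta k.
\end{equation}

We also use the variance form of the bounded differences inequality \cite{McD}. If a function $X$ of $G(n,p)$ changes by at most $1$ when one edge is added, then
\begin{equation}\label{eq:conc}
\p(|X-\E X|\ge t)\le2\exp\Big(-\frac{t^2}{n^2p+2t/3}\Big).
\end{equation}

Let $\vec\E$ denote expectation for two independent Poisson$(\lambda)$ Galton-Watson trees whose roots $o,o'$ are joined by an edge. This law is symmetric in $o$ and $o'$, and $\E\sum_{j\sim o}g(o,j)=\lambda\vec\E g(o,o')$ for bounded invariant $g$. Let $f(i)=\mathbf 1_{\ell(i)=\vr}$ on the tree. Balance and symmetry give
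\begin{equation}\label{eq:edges}
\vr x=\lambda\vec\E[f(o)\theta(o,o')]=\lambda\vec\E[f(o)f(o')\theta(o,o')]=\frac\lambda2\,\vec\E[f(o)f(o')].
\end{equation}
Let $B_R(o)$ be the ball of radius $R$ and $f_R(o)=\E[f(o)\mid B_R(o)]$. Then $f_R(o)\to f(o)$ almost surely. In a finite graph, we define $f_R(i)$ by the same rule if $B_R(i)$ is a tree, and as $0$ otherwise.

\begin{proof}[Proof of Proposition \ref{prop:core}]
The root may be isolated, so $x<1$. Let $(1+\vr)/2<t<\vr$. Whp the nodes of $H$ with balanced load at least $t$ form a nonempty set. All their load comes from edges inside this set, so it has density at least $t$. By (H2), it has more than $\delta n$ nodes. Hence $\p(\ell(o)\ge t)\ge\delta$, and letting $t\uparrow\vr$ gives $x\ge\delta$.

Let $U_*=\{i:f_R(i)>1/2\}$. For fixed $R$, the numbers of its nodes, internal edges and boundary edges, divided by $n$, converge in probability by local convergence. As $R\to\infty$, the three limits tend to $x$, $\vr x$ and $y$, by \eqref{eq:xy} and \eqref{eq:edges}. It suffices to let $R$ grow slowly enough with $n$.

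The last claim is a stability statement of the kind proved in \cite[Lemma 2.3]{Du}. Choose $\gamma>0$ with $\p(\ell(o)\ge\vr-\gamma)<x+\epsilon/2$. If $U$ is $\eta$-tight, then $U\cup U_*$ is $2\eta$-tight by submodularity. By \eqref{eq:slack}, it has at most $6\eta n/\gamma$ nodes of load less than $\vr-\gamma$. So whp $|U\cup U_*|\le(x+\epsilon/2+6\eta/\gamma)n$ for all such $U$. Take $\eta=\epsilon\gamma/24$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $G\sim G(n,qs)$. It satisfies (H2) whp. So whp $\vr(G)$ equals $\max_{|U|\ge\delta n}e_G(U)/|U|$. By \eqref{eq:conc}, this maximum is whp within $n^{-1/3}$ of its mean. The first claim follows.

Now let $nqs=\lambda$. We approximate $\theta$ and $f$ by local functions, and gain accuracy by averaging over the radius. For a bounded function $g$ of the tree with roots $o,o'$, and $R\ge1$, put
\[
D_Rg=\vec\E[g\mid B_R(o)\cup B_R(o')]-\vec\E[g\mid B_R(o)],
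\]
where $o'$ is distinguished in both conditionings. Each conditional expectation is computed by keeping the given ball and growing independent Galton-Watson trees from its boundary. Since $B_R(o)\subseteq B_R(o)\cup B_R(o')\subseteq B_{R+1}(o)$, the $D_Rg$ are distinct increments of one bounded martingale. They are orthogonal and their squared norms are summable. Therefore
\begin{equation}\label{eq:avg}
\Big\|\frac1t\sum_{R=t}^{2t-1}D_Rg\Big\|_2=o(1/t)\qquad\text{as }t\to\infty.
\end{equation}
Define
\[
\bar\theta(o,o')=\frac1t\sum_{R=t}^{2t-1}\vec\E[\theta(o,o')\mid B_R(o)\cup B_R(o')],\qquad\bar f(o)=\frac1t\sum_{R=t}^{2t-1}f_R(o).
\]
By symmetry, $\bar\theta$ is an allocation. Call its load $\bar\ell$. Had we conditioned on $B_R(o)$ instead, the shares at $o$ would sum to an average of the numbers $\E[\ell(o)\mid B_R(o)]\le\vr$. So \eqref{eq:avg} gives
\begin{equation}\label{eq:dualrate}
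\E(\bar\ell(o)-\vr)_+=o(1/t).
\end{equation}
Also by \eqref{eq:avg}, up to an error $o(1/t)$ in $L^2$, the pair $(\bar f(o),\bar f(o'))$ is the average over $R$ of the conditional expectations of $(f(o),f(o'))$ given $B_R(o)\cup B_R(o')$. The minimum is concave, so Jensen's inequality and \eqref{eq:edges} give
\begin{equation}\label{eq:primalrate}
\frac\lambda2\,\vec\E\min(\bar f(o),\bar f(o'))\ge\vr x-o(1/t),\qquad\text{while }\E\bar f(o)=x.
\end{equation}

Take $t=\lfloor c\log n\rfloor$ with $c=c(\lambda)>0$ small. The usual breadth-first exploration couples the ball of radius $2t+1$ around a node of $G$ with that of the tree, except with probability $n^{-\Omega(1)}$. Define $\bar\theta$ and $\bar f$ on $G$ by the rules above wherever the relevant balls are trees, and by $1/2$ and $0$ respectively elsewhere. Let
\[
X=\sum_i(\bar\ell(i)-\vr)_+,\qquad Y=\vr\sum_i\bar f(i)-\sum_{\{i,j\}\in G}\min(\bar f(i),\bar f(j))=\int_0^1d(\{\bar f>u\})\,du.
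\]
Node $i$ contributes $O(1+\deg(i))$ to each sum. By Cauchy-Schwarz, failures of the coupling change their expectations by $n^{1-\Omega(1)}$. So \eqref{eq:dualrate} and \eqref{eq:primalrate} give $\E X=o(n/\log n)$ and $\E Y\le o(n/\log n)$. By \eqref{eq:dual}, every deficit is at least $-X$, and hence $X+Y\ge0$. By Markov's inequality, whp both $X$ and $Y$ are at most $o(n/\log n)$.

It follows that $\vr(G)\le\vr+X/(\delta n)\le\vr+o(1/\log n)$ whp. In the other direction, the integral formula gives $Y\ge(\vr-\vr(G))\sum_i\bar f(i)$. We have $\frac1n\sum_i\bar f(i)\to x$ in probability, because $\bar f$ is close in $L^1$ to $f_R$ for large fixed $R$, and $\frac1n\sum_if_R(i)\to x$. So $\vr(G)\ge\vr-o(1/\log n)$ whp.
\end{proof}

\section{Proof of Proposition \ref{prop:irr}}\label{app:irr}

In this appendix $\vr$ is irrational. The idea is to cut a tight set out of $H$ and glue another block in its place, compensating for the change of size with isolated nodes. The resulting graphs have total probability at most $1$, and this determines the entropy of blocks. Lemma \ref{lem:few} controls overcounting, Lemma \ref{lem:scale} supplies blocks of every size, and Lemma \ref{lem:exch} carries out the exchange.

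\begin{lemma}\label{lem:few}
An $\eta$-light graph on $k$ nodes has at most $e^{o_\eta(1)k}$ sets that are $\eta$-tight, uniformly over the graph.
\end{lemma}

\begin{proof}
Let $\eta\le1$, so that there are at most $(\vr+1)k$ edges. Fix an integer $M\ge1$. Since $\vr$ is irrational, there is $\gamma>0$ such that $j\vr$ is at distance at least $(M+1)\gamma$ from the integers for $1\le j\le M$. Take a balanced allocation. Let $D$ be the spanning subgraph formed by the edges whose two shares are both at least $\gamma$.

Call a component $S$ of $D$ \emph{large} if the degrees of its nodes in the whole graph sum to more than $M$, and \emph{small} otherwise. There are at most $2(\vr+1)k/M$ large components. If $S$ is small, then $|S|\le M$. Its total load is within $M\gamma$ of an integer, since an edge inside $S$ contributes $1$ and a boundary edge contributes a number within $\gamma$ of $0$ or $1$. Hence $\sum_{i\in S}|\ell(i)-\vr|\ge\gamma$.

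By \eqref{eq:slack}, an $\eta$-tight set $U$ contains at most $3\eta k/\gamma$ small components, and has at most $3\eta k/\gamma$ boundary edges in $D$. The set $U$ is determined by these edges, oriented outward, and by the list of components that it contains. For fixed $M$, this leaves at most $2^{2(\vr+1)k/M}e^{o_\eta(1)k}$ possibilities. Since $M$ is arbitrary, the lemma follows.
\end{proof}

Give a graph $K$ on $[k]$ the \emph{weight} $k^{-e(K)}$. All graphs together have weight at most $e^{k/2}$. For $t\in(0,1]$, let $N(k,\eta,t)$ be the total weight of the $\eta$-blocks on $[k]$ that have an $\eta$-tight set of size within $\eta k$ of $tk$. Thus $N(k,\eta,1)$ is the weight of all $\eta$-blocks. Put
\[
b(t)=\lim_{\eta\to0}\limsup_{k\to\infty}\frac1k\log N(k,\eta,t),\qquad\text{so that }-\infty\le b(t)\le b(1)\le\tfrac12.
\]

\begin{lemma}\label{lem:scale}
The value $b(t)$ is unchanged if $\limsup$ is replaced by $\liminf$.
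\end{lemma}

\begin{proof}
We adapt the colored configuration model of Bordenave and Caputo \cite{BC}. Assume $b=b(t)>-\infty$ and fix a small $\epsilon>0$. For infinitely many $k$, $N(k,\epsilon,t)\ge e^{(b-\epsilon)k}$. We will show that $N(k',4\epsilon,t)\ge e^{(b-o_\epsilon(1))k'}$ for all large $k'$.

\emph{Step 1: bounding the degrees.} An $\epsilon$-block has at most $h=2(\vr+1)k/\Delta$ nodes of degree greater than $\Delta$. The blocks in which these nodes touch at least $j=\lceil\epsilon k\rceil$ edges have total weight at most $2^ke^{k/2}h^j/j!$. Fix $\Delta$ so large that this is less than $\frac12e^{(b-\epsilon)k}$ for large $k$, and discard these blocks.

In each remaining block counted by $N(k,\epsilon,t)$, delete the edges touching the nodes of degree greater than $\Delta$. The possible deleted sets have total weight at most $\sum_{i\le\epsilon k}k^i/i!\le(e/\epsilon)^{\epsilon k}$. We obtain a family of $\epsilon$-light graphs with maximum degree at most $\Delta$ and total weight at least $e^{(b-o_\epsilon(1))k}$. In each of them, $[k]$ is $2\epsilon$-tight, and we can mark a $2\epsilon$-tight set $S$ of size within $\epsilon k$ of $tk$.

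\emph{Step 2: a local certificate.} Define $\chi_0(i)=\mathbf 1_{i\in S}$. Let $\chi_{l+1}(i)$ consist of $\chi_l(i)$ and the multiset of the values $\chi_l(j)$ for $j\sim i$. Consider the convex function of an allocation
\[
\Psi(\theta)=\sum_i\epsilon\log\big(1+e^{(\ell(i)-\vr)/\epsilon}\big).
\]
It lies between $\sum_i(\ell(i)-\vr)_+$ and this sum plus $\epsilon k$, so its minimum is at most $2\epsilon k$. Allocations form a cube with one coordinate per edge, on which $\nabla\Psi$ is $O(\Delta/\epsilon)$-Lipschitz. Run projected gradient descent from $\theta\equiv1/2$, with a step size depending only on $\Delta$ and $\epsilon$. After $R$ steps its error is $O_{\Delta,\epsilon}(k/R)$ \cite[Section 3.2]{Bub}. So some $R=R(\Delta,\epsilon)$ gives $\sum_i(\ell(i)-\vr)_+\le3\epsilon k$.

By induction, after $R$ steps $\theta(i,j)$ is a fixed function of $(\chi_R(i),\chi_R(j))$. Call $\chi_R(i)$ the \emph{color} of $i$ and $\chi_{R+1}(i)$ its \emph{type}. The number of types is bounded. The quantities $\sum_i(\ell(i)-\vr)_+$, $e(K)$, $|S|$ and $e_K(S)$ are sums over the nodes of fixed functions of the type. Hence, by \eqref{eq:dual}, a marked graph on $[k']$ with maximum degree at most $\Delta$ is a $4\epsilon$-block whenever its type frequencies are close enough to those of a member of our family. Its marked set is then $4\epsilon$-tight and of size within $4\epsilon k'$ of $tk'$.

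\emph{Step 3: counting by types.} At the cost of a polynomial factor in the weight, assume that all members of the family have the same type frequencies. Along a subsequence, these converge to numbers $\nu_\tau$. A type $\tau$ determines a color $\bar\tau$ and the number $\tau(c)$ of neighbors of each color $c$. Let $m_{cc'}=\sum_{\tau:\bar\tau=c}\nu_\tau\tau(c')$, which is symmetric in $c,c'$, and let
\[
\Sigma=-\sum_\tau\nu_\tau\log\Big(\nu_\tau\prod_c\tau(c)!\Big)+\frac12\sum_{c,c'}m_{cc'}(\log m_{cc'}-1).
\]
Each member of the family can be built by assigning types $\tau_i$ to the nodes, and then pairing the half-edges from color $c$ to color $c'$ with those from $c'$ to $c$. It arises from $\prod_{i,c}\tau_i(c)!$ pairings. By Stirling's formula, the family has weight at most $e^{\Sigma k+o(k)}$. So $\Sigma\ge b-o_\epsilon(1)$.

Conversely, for any large $k'$, assign each type $\tau$ to $\nu_\tau k'+O(1)$ nodes. Discard $O(1)$ half-edges so that a pairing exists, and pair the rest. The degrees are bounded, so a uniform pairing has on average $O(1)$ loops and repeated edges. At least half of the pairings therefore have $O(1)$ of them. Keep these pairings and erase those edges.

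By induction on $l\le R+1$, the value $\chi_l(i)$ in the resulting graph is the one prescribed by $\tau_i$, unless $i$ is within distance $l$ of a node that lost a half-edge. So all but $O(1)$ nodes have their assigned type. It follows that each resulting marked graph arises at most $k'^{O(1)}\prod_{i,c}\tau_i(c)!$ times, and that Step 2 applies to it. By Stirling's formula, these marked graphs have total weight at least $e^{\Sigma k'-o(k')}$. By Lemma \ref{lem:few}, forgetting the marks costs a factor $e^{o_\epsilon(1)k'}$.
\end{proof}

Call $u>0$ \emph{attainable} if, along some subsequence and with probability $e^{-o(n)}$, the graph $H$ has an $o(1)$-tight set of size $un+o(n)$. Such a set then exists whp along that subsequence. To see this, fix its exact size $j$ at the cost of a factor $n$ in probability, and apply \eqref{eq:conc} to $\min_{|U|=j}d(U)$. By (H2), no $u<\delta$ is attainable.

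\begin{lemma}\label{lem:exch}
Let $u,t\in(0,1]$ and $v\ge0$. Suppose that, along a subsequence and with probability $e^{-o(n)}$, the graph $H$ is typical and has an $o(1)$-tight set $U$ with $un+o(n)$ nodes and $vn+o(n)$ boundary edges, which contains an $o(1)$-tight set of size $tun+o(n)$. Then
\[
b(t)=b(1)=\log u+\lambda-\vr-\frac vu-\vr\log(\lambda u).
\]
Moreover, $t'u$ is attainable for every $t'\in(0,1]$ with $b(t')=b(1)$.
\end{lemma}

\begin{proof}
Choose one such $U$ for each such $H$. At polynomial cost, restrict to an event $\mathcal E$ on which $|U|=k$, the set $U$ has $m$ boundary edges, and $z$ isolated nodes of $H$ lie outside $U$. Removing an isolated node from $U$ lowers its deficit by $\vr$, so $U$ contains only $o(n)$ of them. Thus $z=e^{-\lambda}n+o(n)$.

Relabel the other $n-k-z$ nodes in increasing order. The \emph{exterior} of $H$ consists of the graph $O$ induced on them and of the numbers $h_i\le\log n$ of their neighbors in $U$. Since $H$ is $o(1)$-light and $U$ is $o(1)$-tight,
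\begin{equation}\label{eq:ext}
e_O(S)+\sum_{i\in S}h_i\le\vr|S|+o(n)\qquad\text{for all }S.
\end{equation}
Let $\Xi$ be the sum of $p^{e(O)}/\prod_ih_i!$ over the exteriors that occur on $\mathcal E$.

A graph $G$ with $O(n)$ edges has probability $p^{e(G)}e^{-\lambda n/2+o(n)}$. A graph in $\mathcal E$ is specified by the partition of $[n]$ into three parts, the exterior, the ends in $U$ of the boundary edges, and $H[U]$. The last of these is counted by $N(k,o(1),t)$. Therefore
\begin{equation}\label{eq:upper}
e^{-o(n)}\le\p(\mathcal E)\le e^{-\lambda n/2+o(n)}\,\frac{n!}{k!\,z!\,(n-k-z)!}\;\Xi\;(pk)^{m+\vr k}\,N(k,o(1),t).
\end{equation}
The cruder bound $\p(\mathcal E)\le2^n(pk)^{\vr k+o(n)}N(k,o(1),t)$ shows that $b(t)>-\infty$. The last factor of \eqref{eq:upper} is then at most $e^{b(t)k+o(n)}$.

Now take $0<u'<u+e^{-\lambda}$ and $t'$ with $b(t')>-\infty$. Put $k'=\lfloor u'n\rfloor$ and $z'=k+z-k'$. By Lemma \ref{lem:scale}, there are $\eta_n\to0$ with $N(k',\eta_n,t')\ge e^{b(t')k'-o(n)}$. Build pairs $(G',U')$ as follows. Partition $[n]$ into a set $U'$ of size $k'$, a set of $z'$ isolated nodes, and $n-k-z$ other nodes. On $U'$ place any block counted by $N(k',\eta_n,t')$. On the third part place any exterior that occurs on $\mathcal E$, and join its node $i$ to any $h_i$ nodes of $U'$.

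Different choices give different pairs, and $\binom{k'}{h_i}\ge(k'-\log n)^{h_i}/h_i!$. So the sum of $\p(H=G')$ over these pairs is at least
\[
e^{-\lambda n/2-o(n)}\,\frac{n!}{k'!\,z'!\,(n-k-z)!}\;\Xi\;(pk')^{m+\vr k'}\,e^{b(t')k'}.
\]
By \eqref{eq:ext}, each $G'$ is $o(1)$-light. The set $U'$ is $o(1)$-tight in it. By Lemma \ref{lem:few}, each $G'$ thus appears in only $e^{o(n)}$ pairs. Comparing with \eqref{eq:upper}, we get
\begin{equation}\label{eq:exch}
\p(H\text{ is one of the graphs }G')\ge\exp\big(n[\psi(u')+b(t')u'-\psi(u)-b(t)u]-o(n)\big),
\end{equation}
where
\[
\psi(u')=-u'\log u'-(u+e^{-\lambda}-u')\log(u+e^{-\lambda}-u')+v\log u'+\vr u'\log(\lambda u').
\]
The left side of \eqref{eq:exch} is at most $1$. Taking $u'=u$ and $t'=1$ gives $b(1)\le b(t)$, so the two are equal. Taking $t'=1$ and varying $u'$ then shows that $\psi(u')+b(1)u'$ has an interior maximum at $u$. Hence $b(1)=-\psi'(u)$, which is the stated formula.

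Finally, if $u'=u$ and $b(t')=b(1)$, the right side of \eqref{eq:exch} is $e^{-o(n)}$. Every $G'$ has an $o(1)$-tight set of size $t'un+o(n)$, so $t'u$ is attainable.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:irr}]
(a) Suppose that the claim fails for some $\epsilon$. By Proposition \ref{prop:core}, for small $\eta$ the offending sets have size between $\epsilon n$ and $(x-\epsilon/3)n$. A diagonal argument then gives an attainable $u<x$. Put $t=u/x<1$.

Along a subsequence, whp $H$ has an $o(1)$-tight set $U$ of size $un+o(n)$. By Proposition \ref{prop:core} and submodularity, $U\cap U_*$ is $o(1)$-tight and has size $un+o(n)$. Lemma \ref{lem:exch}, applied to $U_*$, gives $b(t)=b(1)$.

Every attainable $u'$ satisfies the assumption of Lemma \ref{lem:exch} with $1$ in place of $t$, for some $v$. Indeed, we can fix the number of boundary edges at polynomial cost and pass to a further subsequence. So $tu'$ is attainable whenever $u'$ is. Hence $t^ju$ is attainable for all $j$, which is impossible once $t^ju<\delta$.

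(b) Lemma \ref{lem:exch}, applied to $U_*$ with $t=1$, gives
\[
xb(1)=x\log x+(\lambda-\vr)x-y-\vr x\log(\lambda x).
\]
Write $p^{e(K)}=(pk)^{e(K)}k^{-e(K)}$ and use Lemma \ref{lem:scale}. The logarithm of the quantity in (b), divided by $n$, equals
\[
-x\log x-(1-x)\log(1-x)+\vr x\log(\lambda x)+xb(1)+o_\eta(1)=\Gamma+o_\eta(1).
\]

(c) The events that $H[U]$ is an $\eta$-block and that $H\in\mathcal R_\eta(U)$ are independent. If both occur, then $H$ is $2\eta$-light and $U$ is $\eta$-tight. Summing over all $U$ of size $k$ and using Lemma \ref{lem:few}, we get
\[
\binom nk\,\p(H[U]\text{ is an $\eta$-block})\;\p(H\in\mathcal R_\eta(U))\le e^{o_\eta(1)n}.
\]
By (b), the product of the first two factors is $e^{(\Gamma-\lambda x^2/2+o_\eta(1))n}$.
\end{proof}

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

The proof uses the decomposition of pairs of nodes into orbits, as in \cite{CK,HM,WXY}. The lemma is a variant of the first moment bound of \cite[Section 2]{DD}, and is close to the self-overlap bound of \cite{V}. We prove the form that we need.

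\begin{proof}
Given $(W,\phi)$, let $g_i=1-1/l$ if $i$ lies on a cycle of $\phi$ of length $l$, and let $g_i=1$ for the other $i\in W$. Then $j=\sum_{i\in W}g_i$ equals $|W|$ minus the number of cycles. There are at most $4^nn^j$ pairs $(W,\phi)$ with a given $j$. Indeed, $\phi$ is determined by $W$, one marked node in each cycle, and the images of the unmarked nodes.

Let $K$ be a set of $m\le\lambda n$ pairs in $W$. The map $e\mapsto\phi e$ splits $K$ into maximal chains and closed orbits. Call a closed orbit \emph{special} if it consists of the antipodal pairs of an even cycle of $\phi$. Suppose that there are $c$ chains and $c'$ closed orbits that are not special. Then $|K\cup\phi K|=m+c$.

The set $K$ is determined by its special orbits, and by a starting pair and a length for each of the other $c+c'$ parts. This gives at most
\[
2^{n+m}\binom{n^2}{c+c'}\le e^{O(n)}n^{c+c'}
\]
choices. Each satisfies $K\cup\phi K\subseteq H$ with probability $p^{m+c}\le e^{O(n)}n^{-m-c}$. So the expected number of triples $(W,\phi,K)$ with given $(j,m,c,c')$ and $K\cup\phi K\subseteq H$ is at most $e^{O(n)}n^{j-(m-c')}$. Hence, whp, all such triples satisfy $m-c'\le j+o(n)$.

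A closed orbit that is not special is at least as long as the cycle through either end of any of its pairs. Therefore
\[
m-c'\ge\sum_{\{i,i'\}\in K}\max(g_i,g_{i'})=\int_0^1\big(m-e_K(\{i\in W:g_i\le u\})\big)\,du.
\]
Suppose that $m\ge\vr|W|-\xi n$. Since $H$ is $o(1)$-light, the integrand is at least $\vr|\{i\in W:g_i>u\}|-\xi n-o(n)$. So the integral is at least $\vr j-\xi n-o(n)$, and $(\vr-1)j\le\xi n+o(n)$. Every moved node has $g_i\ge1/2$, so $\phi$ moves at most $2j\le3\xi n/(\vr-1)$ nodes for large $n$.
\end{proof}

\end{document}
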